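# The Optimal Regret of Incentivized Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a platform that learns about $K$ alternatives by recommending them to self-interested users, each of whom must prefer to comply. For independent priors, existing regret bounds contain a term that is exponential in the strength of the prior beliefs, and Sellke and Slivkins asked whether it can be made polynomial. We determine the optimal Bayesian regret up to logarithmic factors, both prior by prior and in the worst case. For every independent prior, it matches the optimal regret of a bandit problem that has no incentive constraints, but in which each arm has a release time. For priors of strength at most $M$, a class that covers Beta and truncated Gaussian priors, the worst-case regret over $n$ rounds is $\tilde\Theta(\min\{n,K^2M\})$, and a polynomial-time algorithm attains it. The algorithm runs the Gittins index policy from a random starting time, which turns a discounted balance of incentives into a guarantee for every single user.

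## 1 Introduction

The owner of Tablo, a fictional restaurant guide, would like to find the best kitchen in town. Her only source of information is the diners who follow her advice, and they already know the local reputations. A diner who suspects that he is being used for an experiment will eat somewhere else. She can therefore experiment only as far as her good advice pays for it: every recommendation, judged by the diner who receives it, must be at least as attractive as every alternative.

The same difficulty arises whenever a learner can suggest actions but cannot impose them, as in route planning, online marketplaces and trials with voluntary participation. It is known as *incentivized exploration*, and the constraint is called Bayesian incentive compatibility (BIC).

The owner could follow the recipe of Sellke and Slivkins (2023), which is to collect enough samples of every restaurant and then switch to Thompson sampling. Its regret is $O(\sqrt{Kn})$ plus the length of the first phase. Unfortunately, that length is exponential in the strength of the diners' beliefs, and no BIC algorithm can avoid such a delay if it insists on sampling everything. On the other hand, a restaurant that is so hard to recommend is probably not the best one, so the wait may cost little. Sellke and Slivkins leave the price of incentives in terms of regret unresolved, and ask in particular whether it is polynomial in the strength of beliefs.

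We answer this question and identify the polynomial. Our contributions are the following. **(i)** We show that the Gittins index policy satisfies all incentive constraints on discounted average, for any number of independent arms. Started at a suitable random time, it satisfies them in every round, up to a deficit that a very small budget can cover. **(ii)** We define the release time of an arm as the first round by which a BIC algorithm can try it with probability $n^{-2}$. For every independent prior, the optimal BIC regret is within a factor $O(\log^2n)$, and an additive constant, of the optimal regret of a learner who need only respect these times. **(iii)** For priors of strength at most $M$ we give an efficient BIC algorithm with regret $O(K^2M\log^4n)$. This reduces the dependence on $M$ from exponential to linear. **(iv)** We prove a lower bound of order $\min\{n,K^2M\}$. Up to logarithmic factors it already holds for Beta priors, so the quadratic dependence on $K$ is unavoidable.

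### 1.1 Previous Work

The model is due to Kremer et al. (2014), who find the optimal policy for two arms with deterministic rewards. Mansour et al. (2020) treat stochastic rewards and obtain optimal rates in $n$, with a prior-dependent factor that can be exponential in $K$. We use two of their ideas: hiding rare exploration among exploitation, and sampling arms in the order of their prior means.

The closest work is that of Sellke and Slivkins (2023), whose regret bounds are, to our knowledge, the best published ones for our setting. They make the price of incentives additive, and they show that exploration compounds, so that its probability can grow exponentially. Compounding is essential here too, as is their use of a recommendation with strictly positive incentives to offset exploration. Our algorithm differs in that it never collects a warm start. The warm-start approach has since been extended to richer models (Kalvit et al., 2024; Schiffer and Sellke, 2025).

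Gittins indices have been used for exploration with payments (Frazier et al., 2014) and for information design with two arms and a discounting platform (Papanastasiou et al., 2018). The two-armed case of our Lemma 2 follows directly from the optimality of the index policy, and we do not claim it as new. Our proof for $K$ arms rests on the fair-charge view of Weber (1992). Ramalingam et al. (2026) derive incentive guarantees from regret guarantees when users are unsure of their arrival times. Our users know their arrival times exactly.

From the conservative bandits of Wu et al. (2016) we take the device of interrupting exploration when cumulative reward falls below a line of slope $1-u$ times a baseline, at a cost of order $1/u$. It is used in Lemma 12, and it is the reason our bound is linear in $M$.

## 2 Incentivized Multi-Armed Bandits

There are $K\ge2$ arms and $n\ge K$ rounds. The means $\mu_1,\dots,\mu_K\in[0,1]$ are drawn independently from known priors. Arm $i$ has prior distribution function $F_i$, prior mean $m_i$ and prior variance $v_i$. We order the arms so that $m_1\ge\dots\ge m_K$.

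Given the means, each arm has its own sequence of independent Bernoulli$(\mu_i)$ rewards. In round $t$ the algorithm, which may randomize, recommends an arm $I_t$ and observes its next reward. Writing $\mu^*=\max_i\mu_i$, the Bayesian regret is
$$R_n=\sum_{t=1}^n\mathbb E[\mu^*-\mu_{I_t}].$$
Throughout, $C$ and $c$ denote positive universal constants whose values may change from line to line.

### 2.1 The Incentive Constraint

The user in round $t$ knows $t$, the priors and the algorithm, and sees only $I_t$. Define the *budget* of arm $i$ against arm $j$ by
$$Z_t(i,j)=\mathbb E\big[(\mu_i-\mu_j)\mathbf 1\{I_t=i\}\big].$$
An algorithm is *BIC* if
$$Z_t(i,j)\ge0\qquad\text{for all }t\le n\text{ and all }i\ne j.\tag{1}$$
Let $R_n^{\rm IC}$ be the smallest regret of a BIC algorithm.

Two elementary facts will be used repeatedly. First, if an independent lottery selects one of several algorithms, then the budgets are the corresponding averages. Second, call a recommendation *greedy* if it maximizes the posterior mean given the algorithm's history and coins. An event on which the algorithm decides to act greedily contributes a nonnegative amount to every budget.

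### 2.2 Release Times

A *$\delta$-schedule* is a list $\tau_1=1,\ \tau_2,\dots,\tau_K\in\mathbb N\cup\{\infty\}$ with the following property. For each finite $\tau_i$ there is an algorithm, called a *witness*, that satisfies (1) for $\tau_i$ rounds and tries arm $i$ within those rounds with probability at least $\delta$. Different arms may have different witnesses. The *release times* are the entries of the coordinatewise smallest $n^{-2}$-schedule.

Given a schedule, let $U_t=\{i:\tau_i\le t\}$. Let $R_n^{\rm rel}$ be the smallest regret of an algorithm that may ignore (1) but must choose $I_t\in U_t$. It is at least the *waiting cost*
$$W_n=\sum_{t=1}^n w(t),\qquad w(t)=\mathbb E\Big[\mu^*-\max_{i\in U_t}\mu_i\Big].$$

## 3 Arbitrary Independent Priors

### 3.1 Why Not a Warm Start?

Take two arms with priors Beta$(M,1)$ and Beta$(1,M)$, where $M\ge2$ is an integer. Then $\mathbb P(\mu_2>\mu_1)=1/\binom{2M}{M}$. Suppose a BIC algorithm is certain to try arm 2 by round $t$. Summing (1), as Sellke and Slivkins (2023) do, gives
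$$0\le m_2-m_1+t\,\mathbb E(\mu_2-\mu_1)_+,$$
so $t$ is exponential in $M$. Yet ignoring arm 2 costs at most $1/\binom{2M}{M}$ per round. A good algorithm should keep learning about the other arms while it waits for such an arm.

### 3.2 Building a Budget

Having tried an arm, even with small probability, is enough to give it a strictly positive budget forever.

**Lemma 1.** *A witness for arm $i$ can be continued to a BIC algorithm, called the sponsor of $i$, with $Z_t(i,j)\ge\delta v_i/(\tau_i+1)$ for all $t>\tau_i$ and $j\neq i$.*

This budget is far too small to pay for exploration directly. We need a way of exploring that almost pays for itself.

### 3.3 The Gittins Policy Breaks Even

Fix $S\subseteq\{1,\dots,K\}$ and $\beta\in(0,1)$. In the *censored problem* every arm may be recommended, but only the first $n$ rewards of each arm in $S$ are retained. Each arm is then a finite Markov chain. Its state $z$ is its posterior, and its reward $r(z)$ is the posterior mean. Its Gittins index is
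$$\gamma(z)=\sup_{T\ge1}\frac{\mathbb E_z\sum_{s=0}^{T-1}\beta^sr(z_s)}{\mathbb E_z\sum_{s=0}^{T-1}\beta^s}\ \ge\ r(z),$$
where $T$ ranges over stopping times, possibly infinite.

We use two classical facts (Gittins et al., 2011, Chapter 2). The supremum is attained at the first $s\ge1$ with $\gamma(z_s)<\gamma(z)$. Also, any policy that always plays an arm of largest index maximizes the expected discounted reward.

Let $\mathcal G(S,\beta)$ be the policy that selects an arm of largest index, plays it until its index falls strictly below the value at which it was selected, and repeats. It always plays an arm of largest index, so it is optimal in the censored problem.

**Lemma 2.** *Let $A_1,A_2,\dots$ be the recommendations of $\mathcal G(S,\beta)$. For all $i\ne j$,*
$$\sum_{s\ge1}\beta^{s-1}\,\mathbb E\big[(\mu_i-\mu_j)\mathbf 1\{A_s=i\}\big]\ge0 .$$
*If $i\notin S$, then every term is nonnegative.*

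### 3.4 Late-Start Gittins

Lemma 2 would satisfy a user whose position in the run is geometrically distributed. We can create this uncertainty even though users know the round.

To *late-start* a policy in a block of $\ell$ rounds, draw an independent $J$ with $\mathbb P(J=s)=(1-\beta)\beta^{s-1}$ for $s\ge1$. If $J\le\ell$, run the policy in the last $J$ rounds of the block. Otherwise do not run it. In a round that is followed by $r$ further rounds of the block, the policy is running with probability $\beta^r-\beta^\ell$, and it is then at step $J-r$.

**Lemma 3.** *Let $c_1,c_2,\ldots\in[-1,1]$ and $\bar c=(1-\beta)\sum_{s\ge1}\beta^{s-1}c_s$. For $0\le r<\ell$, the quantity $\mathbb E[c_{J-r}\mathbf 1\{r<J\le\ell\}]$ is within $\beta^\ell$ of $\beta^r\bar c$. It is at most $\beta^r\bar c$ if all $c_s\ge0$.*

Thus every user sees a multiple of the same discounted sum, up to an exponentially small error. The sponsors only have to cover this error.

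> **Algorithm 1: Late-Start Gittins**
>
> **Input:** $n$, and a $\delta$-schedule with its witnesses.
>
> 1. Set $\zeta=\delta/(3n^9)$ and $S=\{i:\tau_i<n,\ v_i\ge n^{-6}\}$.
> 2. Draw one lottery. For each $i\in S$, with probability $n^{-2}$, run the sponsor of $i$ for all $n$ rounds. With the remaining probability, follow the *main branch* in steps 3 and 4.
> 3. Recommend arm 1 in round 1.
> 4. For each $k\ge0$ with $2^k<n$, play *epoch* $k$, which consists of rounds $2^k+1,\dots,2^{k+1}$, stopping after round $n$:
>    - Set $D_k=I_{2^k}$, $\ S_k=S\cap U_{2^k}$ and $\beta_k=\zeta^{2^{-k}}$.
>    - Late-start, with parameter $\beta_k$, a fresh copy of $\mathcal G(S_k,\beta_k)$ that ignores all earlier rewards.
>    - Recommend the default arm $D_k$ whenever this copy is not running.

For a nonempty set $U$ of arms, consider the optimal unconstrained $n$-round regret of the bandit that has only those arms. Let $B_n$ be the maximum of this quantity over $U$.

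**Proposition 4.** *For any $\delta$-schedule, Algorithm 1 is BIC. With $L=\log(3n^9/\delta)$, its regret satisfies*
$$R_n\le5+\min\Big\{2L\log_2(n)\,R_n^{\rm rel},\ \ 4W_n+68\sqrt{KnL},\ \ 4W_n+2L\log_2(n)\,B_n\Big\}.$$

Applying this to the release times characterizes the optimal regret.

**Theorem 5.** *For every independent prior, with $R_n^{\rm rel}$ and $W_n$ computed from the release times,*
$$R_n^{\rm rel}-1\ \le\ R_n^{\rm IC}\ \le\ 38\log^2(n)\,R_n^{\rm rel}+5,$$
$$W_n-1\ \le\ R_n^{\rm IC}\ \le\ 4W_n+246\sqrt{Kn\log n}+5 .$$

No constant depends on the prior, and some arms may be impossible to explore. Once an arm can be tried with inverse-polynomial probability, incentives cost only logarithmic factors. The release times need not have a closed form, and the next two sections estimate them.

## 4 Priors of Bounded Strength

A belief obstructs exploration when it is hard to overturn, that is, when an arm is very unlikely to be worse than expected.

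**Definition 6.** A prior has *strength at most* $M\ge1$ if $F(\theta x)\ge\theta^MF(x)$ for all $\theta\in[0,1]$ and $x\ge0$.

By a change of variables, it suffices that the prior has a density $f$ with $f(x)/x^{M-1}$ nonincreasing. This covers Beta$(a,b)$ with $a\le M$ and $b\ge1$. It also covers a Gaussian with center in $[0,1]$ and variance $\sigma^2$, conditioned on $[0,1]$, with $M=1+1/(4\sigma^2)$. The class is closed under mixtures.

For $i\ge2$, let $g_i=\mathbb E(\mu_i-\max_{j<i}\mu_j)_+$ be the value that arm $i$ adds to its predecessors. The next result shows that the wait for an arm is at most inversely proportional to this value.

**Proposition 7.** *Suppose all priors have strength at most $M$, and $n\ge K^2M$. For $\delta=e^{-2K}/(8n)$ there is a $\delta$-schedule with*
$$g_i\min\{\tau_i,n\}\le CKM\log^2n\qquad\text{for all }i\ge2.$$

The witness is built in stages. Making all rival arms look worse by a relative amount $u$ has probability about $e^{-KMu}$. With that much slack, exploration of arm $i$ compounds at a rate of about $g_iu$. Each halving of $u$ therefore takes about $KM/g_i$ rounds, whatever the value of $u$.

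**Theorem 8.** *If all priors have strength at most $M$, then*
$$R_n^{\rm IC}\le C\min\{n,\ K^2M\log^4n\}.$$

**Corollary 9.** *Under the same assumption, $R_n^{\rm IC}\le C\sqrt n+CK^2M\log^4(KM)$. In particular, the additive price of incentives is $\tilde O(K^2M)$ for Beta priors with parameters in $[1,M]$. It is $\tilde O(K^2/\sigma^2)$ for truncated Gaussian priors with variance parameters at least $\sigma^2$, where $\sigma\le1$.*

*Remark (computation).* The witnesses in Proposition 7 are explicit. They use the numbers $g_i$, one quantile per arm, and values of the $F_j$. Posterior means are determined by the first $n+1$ prior moments, and Gittins indices of finite chains can be computed in polynomial time (Gittins et al., 2011). Given these one-dimensional quantities, the algorithm uses a number of arithmetic operations that is polynomial in $n$.

## 5 Lower Bound on the Regret

We now show that both exponents in Theorem 8 are correct.

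**Theorem 10.** *(a) For all $n\ge K\ge2$ and $M\ge1$, there are priors of strength at most $M$ with*
$$R_n^{\rm IC}\ge c\min\{n,K^2M\}.$$
*(b) If $M\ge C\log^3(2K)$, there are Beta priors with all parameters in $[1,M]$ such that*
$$R_n^{\rm IC}\ge c\min\{n,K^2M\}/\log^2(2K).$$

In the hard instances, half of the arms are well-known incumbents. The other half are challengers, each of which is excellent with probability about $1/K$. The challengers' initial budget is $e^{-\Omega(KM)}$, because the incumbents must disappoint together. This budget needs about $K$ rounds to double, because any one challenger rarely succeeds. Meanwhile some challenger is the best arm with constant probability, so every round of waiting is costly.

Without incentives, the regret for priors of strength at most $M$ is $O(KM\log^2n)$ by Lemma 13. In the worst case over this class, and for $n\geq K^2M$, incentives therefore cost a factor of at least $K$, up to logarithms.

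## 6 Conclusion

For independent priors, incentive compatibility is equivalent, up to logarithmic factors in the regret, to a delay in the availability of each arm. For beliefs of strength $M$ the delay may be exponentially long, but its worst-case cost is $\tilde\Theta(\min\{n,K^2M\})$. We have not determined the logarithmic factors. Our arguments also rely on independence, most importantly in Lemma 2, and do not cover correlated priors.

# Appendix

## A Proof of Theorem 5

**Proof of Lemma 1.** Let $N$ be the number of times the witness recommends $i$ in its $\tau_i$ rounds, and let $X$ be the first reward of arm $i$. Put
$$f=\frac{N+\mathbf 1\{N\ge1\}(X-m_i)}{\tau_i+1}\in[0,1].$$
In each later round, recommend $i$ with probability $f$ and act greedily otherwise. All budgets of arms other than $i$ are then nonnegative.

Summing (1) gives $\mathbb E[(\mu_i-\mu_j)N]\ge0$. The event $\{N\ge1\}$ is determined by the coins and the rewards of the other arms. Hence $(\mathbf 1\{N\ge1\},\mu_j)$ is independent of $(\mu_i,X)$. Since $\mathbb E[X-m_i]=0$ and $\mathbb E[\mu_i(X-m_i)]=v_i$,
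$$Z_t(i,j)\ge\mathbb E[(\mu_i-\mu_j)f]\ge\frac{\mathbb P(N\ge1)\,v_i}{\tau_i+1}.\qquad\square$$

**Proof of Lemma 2.** Condition on the retained history $\mathcal F$ at a moment when arm $i$ is selected with index $\gamma$. Let $P$ be the set of steps from this moment until the next selection. The stopping rule attains the index, so the tower property gives
$$\mathbb E\Big[\sum_{s\in P}\beta^{s-1}(\mu_i-\gamma)\,\Big|\,\mathcal F\Big]=0 .$$
The arms are independent given $\mathcal F$, so $\mu_j$ is conditionally independent of $P$. Its conditional mean is at most its index, which is at most $\gamma$. Therefore
$$\mathbb E\Big[\sum_{s\in P}\beta^{s-1}(\gamma-\mu_j)\,\Big|\,\mathcal F\Big]\ge0 .$$
Add the two displays and sum over all selections of $i$. The series converges absolutely, which proves the first claim.

If $i\notin S$, its index and posterior mean always equal $m_i$. Whenever it is played, $m_i$ is at least every other index, and hence at least every other posterior mean. This proves the second claim. $\square$

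**Proof of Lemma 3.** The expectation equals $\beta^r(1-\beta)\sum_{s=1}^{\ell-r}\beta^{s-1}c_s$. The omitted terms have total weight $\beta^r\beta^{\ell-r}=\beta^\ell$. $\square$

**Proof of Proposition 4.** In every epoch, the error $\beta^\ell$ of Lemma 3 equals $\zeta$. The starting time is independent of $(\mu,D_k)$. Given the starting time, the fresh copy has the same joint law with $\mu$ as a run from round 1.

*Incentives.* Consider first the main branch alone. The sets $S_k$ increase, and round 1 satisfies (1). By induction and the second claim of Lemma 2, every arm outside $S_k$ has nonnegative budgets in all rounds up to the end of epoch $k$.

Now let $i\in S_k$. By Lemmas 2 and 3, the running copy contributes at least $-\zeta$ to $Z_t(i,j)$, and this holds in every epoch. In the last round of an epoch the default is used with probability $\zeta$, so the budget in that round is at least $-2\zeta$. The next default repeats this recommendation. Hence $Z_t(i,j)\ge-3\zeta$ throughout epoch $k$.

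In these rounds $t>\tau_i$ and $\tau_i+1\le n$. The sponsor of $i$ therefore contributes at least $n^{-2}\cdot\delta n^{-6}/n=3\zeta$ to the overall budget. All sponsors are BIC, so the whole algorithm satisfies (1).

*Regret.* Let $\hat\rho_k=(1-\beta_k)\sum_{s\ge1}\beta_k^{s-1}\mathbb E[\mu^*-\mu_{A_s}]$ for the policy $\mathcal G(S_k,\beta_k)$. Define also
$$\rho_k=\inf\ (1-\beta_k)\sum_{s=1}^{2^k}\beta_k^{s-1}\,\mathbb E[\mu^*-\mu_{A_s}],$$
where the infimum is over all algorithms that play only arms in $U_{2^k}$.

Take any such algorithm and replace the rewards of each arm $i\in U_{2^k}\setminus S_k$ by independent Bernoulli$(m_i)$ coins. After $2^k$ rounds, let it play arm 1. The result is a policy for the censored problem. The replaced arms have $\mathbb E|\mu_i-m_i|\le n^{-3}$, so the two runs can be coupled to agree for $2^k$ rounds except with probability $Kn\cdot n^{-3}\le1/n$. By optimality of the index policy,
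$$\hat\rho_k\le\rho_k+1/n+\zeta .$$

By Lemma 3, $\mathbb E[\mu^*-\mu_{D_{k+1}}]\le\hat\rho_k+\zeta$. By the same lemma, each round of epoch $k\ge1$ has regret at most $\max\{\hat\rho_{k-1},\hat\rho_k\}+2\zeta$. The first two rounds cost at most 2, the sponsors cost at most $n\cdot Kn^{-2}\le1$, and $n(1/n+3\zeta)\le2$. Thus
$$R_n\le5+\sum_{k\ge1:\ 2^k<n}2^k\max\{\rho_{k-1},\rho_k\}.\tag{2}$$

The sum has at most $\log_2n$ terms, and $1-\beta_k\le L2^{-k}$. Since $w$ is nonincreasing, we also have $\sum_k2^kw(2^{k-1})\le4W_n$. We bound $\rho_k$ in three ways.

1. The first $2^k$ rounds of an algorithm attaining $R_n^{\rm rel}$ use only arms in $U_{2^k}$. Hence $\rho_k\le L2^{-k}R_n^{\rm rel}$.
2. For every prior and every $s$, Thompson sampling has Bayesian regret at most $14\sqrt{Ks}$ after $s$ rounds (Bubeck and Liu, 2013). Apply it to the arms in $U_{2^k}$. Summation by parts and Jensen's inequality give
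$$\rho_k\le w(2^k)+14(1-\beta_k)\,\mathbb E\sqrt{KJ}\le w(2^k)+14\sqrt{KL2^{-k}}.$$
3. The optimal $n$-round algorithm for the arms in $U_{2^k}$ gives $\rho_k\le w(2^k)+L2^{-k}B_n$.

Substituting these into (2) gives the three bounds. $\square$

**Proof of Theorem 5.** The upper bounds follow from Proposition 4 with $\delta=n^{-2}$, for which $L\le13\log n$.

For the lower bounds, take any BIC algorithm. By minimality of the release times, it tries some arm before its release with probability at most $Kn^{-2}\le1/n$. Modify it to play arm 1 forever as soon as this is about to happen. The modified algorithm respects the release times, and its regret is larger by at most 1. Hence $W_n\le R_n^{\rm rel}\le R_n^{\rm IC}+1$. $\square$

## B Proof of Theorem 8

Let $\hat\mu$ be the average of $s$ independent Bernoulli$(\mu)$ variables. Chernoff's bound and the inequality $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$ give, for each sign and each $z>0$,
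$$\mathbb P\big(\pm(\sqrt{\hat\mu}-\sqrt\mu)\ge z\big)\le e^{-sz^2}.\tag{3}$$
For a prior of strength at most $M$, Definition 6 and Bernoulli's inequality give
$$\mathbb P\big((1-z)x<\mu_i\le x\big)\le Mz\qquad\text{for all }x,z\ge0.\tag{4}$$

Fix $i\ge2$ and put $Y=\max_{j<i}\mu_j$. The first lemma finds an event on which the predecessors of $i$ look poor.

**Lemma 11 (screening).** *Let $0<a<\lambda\le1$, $d=\lambda-a$ and $p=\mathbb P(Y\le a)>0$. There is a BIC procedure of fixed length at most*
$$K+\frac{16\lambda}{d^2}\Big(K\log\frac2d+\log\frac1p\Big)$$
*that decides an event $\mathcal E$ depending only on the rewards of arms $j<i$. It satisfies $\mathbb P(\mathcal E)\ge2^{-K}p$ and $\mathbb E[\mu_j\mid\mathcal E]\le\lambda$ for all $j<i$.*

*Proof.* Test the arms $j<i$ with $m_j>\lambda$ in increasing order of $j$. Arm $j$ is played
$$s_j=\Big\lceil\frac{16\lambda}{d^2}\log\frac2{dF_j(a)}\Big\rceil$$
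times, and it *passes* if its average reward is at most $a+d/2$. After a failure, act greedily for the remaining rounds. Let $\mathcal E$ be the event that all tested arms pass. The bound on the length follows from $\prod_{j<i}F_j(a)=p$.

Put $\epsilon=e^{-s_jd^2/(16\lambda)}\le dF_j(a)/2\le1/2$. By (3), an arm with $\mu_j\le a$ fails with probability at most $\epsilon$, and an arm with $\mu_j>\lambda$ passes with probability at most $\epsilon$. So arm $j$ passes with probability at least $F_j(a)/2$, and
$$\mathbb E[(\mu_j-\lambda)\mathbf 1\{j\text{ passes}\}]\le-dF_j(a)/2+\epsilon\le0 .$$
Independence of the arms now gives both claims about $\mathcal E$.

Conditionally on arm $j$ being tested, its mean is still $m_j$. Earlier arms have conditional mean at most $\lambda<m_j$, and later arms have conditional mean at most $m_j$. Hence the procedure is BIC. $\square$

The second lemma shows that a trial of arm $i$ pays for itself when there is some slack.

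**Lemma 12 (trial).** *Suppose $\mathbb E(\mu_i-y)_+\ge G>0$, where $y>0$. Let $u\in(0,1)$, $\lambda=(1-u)y$ and $\beta=1-Gu/4$. Play arm $i$, obtaining rewards $X_1,X_2,\dots$, until the first time $T$ at which $H_T\le-1/u$, where $H_s=\sum_{r\le s}(X_r-\lambda)$. Then*
$$\sum_{s\ge1}\beta^{s-1}\,\mathbb E[(\mu_i-\lambda')\mathbf 1\{T\ge s\}]\ge0\qquad\text{for every }\lambda'\le\max\{\lambda,m_i\}.$$

*Proof.* It suffices to treat $\lambda'=m_i$ and $\lambda'=\lambda$. The function $\mathbb P(T\ge s\mid\mu_i)$ is nondecreasing in $\mu_i$, so it has nonnegative covariance with $\mu_i$. This settles $\lambda'=m_i$.

Let $\lambda'=\lambda$ and condition on $\mu_i$. By summation by parts, the conditional value of the sum is
$$(1-\beta)\sum_{s\ge1}\beta^{s-1}\,\mathbb E[H_{s\wedge T}\mid\mu_i]\ \ge\ -1/u-1\ \ge\ -2/u .$$
If $\mu_i\ge y$, then
$$\mathbb E[e^{-2u(X_1-\lambda)}\mid\mu_i]\le\exp\big(2u\lambda-y(2u-2u^2)\big)=1 .$$
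So $e^{-2uH_s}$ is a supermartingale, and $\mathbb P(T<\infty\mid\mu_i)\le e^{-2}\le1/2$. In this case the conditional value is at least $(\mu_i-y)/(2(1-\beta))$. Averaging over $\mu_i$ gives at least $G/(2(1-\beta))-2/u=0$. $\square$

**Proof of Proposition 7.** Write $g=g_i$. If $g\le1/n$, take $\tau_i=\infty$. Assume from now on that $g>1/n$, and note that $m_i\ge g$.

*Preliminaries.* For any $r>2\sqrt{v_i}$, Chebyshev's inequality and (4) give
$$3/4\le\mathbb P(m_i-r<\mu_i\le m_i+r)\le2Mr/m_i .$$
Since $M\le n/4$, it follows that $v_i\ge(3m_i/(16M))^2\ge n^{-5}$.

Let $x$ be the smallest number with $\mathbb P(Y\le x)\ge g/2$. Then $\mathbb P(Y<x)\le g/2$, so $\mathbb E(\mu_i-x)_+\ge g/2$. With $y=x+g/4$ we get
$$\mathbb E(\mu_i-y)_+\ge g/4,\qquad g/4\le y<1 .$$

Put $u_k=2^{-k}$ and $u^*=\max\{g/(16y),\,1/(4M)\}\le1/4$. Let $k^*$ be the first index with $u_{k^*}\le u^*$. Then $2\le k^*\le\log_2(8M)$, and for $k\le k^*$,
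$$u_k\ge1/(8M),\qquad u_ky\ge g/32.\tag{5}$$

For $k\ge2$ let $p_k=\mathbb P(Y\le(1-2u_k)y)$. Applying Definition 6 to each arm $j<i$ gives
$$p_k\ge(1-2u_k)^{KM}\,\mathbb P(Y\le y)\ge e^{-4KMu_k}g/2.\tag{6}$$
Define $\delta_1=2^{-K}(g/2)^{KM}$ and $\delta_k=2^{-K-2}p_k$ for $k\ge2$. By (5) and (6),
$$\log(1/\delta_k)\le CKMu_k\log n\qquad\text{for }1\le k\le k^*.\tag{7}$$

We construct algorithms $\mathcal B_1,\dots,\mathcal B_{k^*}$. Algorithm $\mathcal B_k$ is BIC for $t_k$ rounds and tries arm $i$ within them with probability at least $\delta_k$. With $t_0=0$, the lengths will satisfy
$$t_k\le t_{k-1}+CKM\log(n)/g.\tag{8}$$
If some $t_k\ge n$, we stop and set $\tau_i=\infty$. The claimed bound then follows from (8).

*The first stage.* Screen with $\lambda=g$ and $a=g/2$. Here $\mathbb P(Y\le a)\ge(g/2)^{KM}$. In one further round, recommend $i$ on $\mathcal E$ and act greedily otherwise. Given $\mathcal E$, arm $i$ has mean $m_i$, earlier arms have mean at most $g\le m_i$, and later arms have mean at most $m_i$. So $\mathcal B_1$ is BIC, and Lemma 11 gives the probability $\delta_1$ and the bound (8).

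*Later stages.* For $k\ge2$, algorithm $\mathcal B_k$ tosses a fair coin. On heads it runs the sponsor obtained from $\mathcal B_{k-1}$ by Lemma 1. After round $t_{k-1}$, this gives arm $i$ budgets of at least $\epsilon=\delta_{k-1}n^{-6}$.

On tails it screens with $\lambda=(1-u_k)y$ and $a=(1-2u_k)y$. By (5), we have $d\ge g/32$ and $\lambda/d^2\le32/(gu_k)$. With (5) and (7), Lemma 11 shows that screening takes at most $CKM\log(n)/g$ rounds.

Once screening is over and round $t_{k-1}$ has passed, the algorithm opens a block of length
$$\ell=\Big\lceil\frac{16}{gu_k}\log\frac1\epsilon\Big\rceil\le CKM\log(n)/g,$$
where the inequality uses (5) and (7). On $\mathcal E$ it late-starts the trial of Lemma 12 in this block, with $G=g/4$, $u=u_k$ and $\beta=1-gu_k/16$. The trial uses only its own rewards. In every round not used by screening or by the trial, the algorithm acts greedily. Let $t_k$ be the last round of the block, so that (8) holds.

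By independence, step $s$ of the trial contributes
$$c_s=\mathbb P(\mathcal E)\,\mathbb E[(\mu_i-\lambda_j)\mathbf 1\{T\ge s\}]$$
to the budget of $i$ against $j$, where $\lambda_j=\mathbb E[\mu_j\mid\mathcal E]\le\max\{\lambda,m_i\}$. Lemma 12 gives $\bar c\ge0$. By Lemma 3, the budgets of $i$ on tails are at least $-\beta^\ell\ge-\epsilon$ during the block, and heads covers this deficit. All other budgets are nonnegative, so $\mathcal B_k$ is BIC. It tries arm $i$ with probability at least $\frac12\mathbb P(\mathcal E)(1-\beta^\ell)\ge\delta_k$.

*The last stage.* If $u^*=g/(16y)$, then $(1-2u_{k^*})y\ge x$, so $p_{k^*}\ge g/2$. Otherwise (6) gives $p_{k^*}\ge e^{-K}g/2$. In both cases $\delta_{k^*}\ge e^{-2K}/(8n)$. Take $\tau_i=t_{k^*}$ and sum (8) over the at most $\log_2(8M)$ stages. $\square$

It remains to bound the cost of learning without incentives, which is a standard calculation.

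**Lemma 13.** *If all priors have strength at most $M$, then $B_n\le CKM\log^2n$.*

*Proof.* Fix $U$ and put $\Lambda=\log(2n^3)$. Play each arm of $U$ once, and then always play an arm maximizing $\sqrt{\hat\mu_i}+\sqrt{\Lambda/s_i}$, where $s_i$ is its number of samples. By (3), all the confidence bounds hold with probability at least $1-1/n$.

On this event, consider an arm with $\mu_i<x$, where $x=\max_{j\in U\setminus\{i\}}\mu_j$, and write $z=1-\mu_i/x$. It is played at most $1+4\Lambda/(\sqrt x-\sqrt{\mu_i})^2\le1+16\Lambda/(xz^2)$ times, at a cost of $xz$ each. Its total cost is at most $1+16\Lambda/z$, and it is at most 1 if $z\le1/n$.

Since $x$ is independent of $\mu_i$, inequality (4) gives
$$\mathbb E\big[z^{-1}\mathbf 1\{z>1/n\}\big]\le1+\int_1^n\frac Ma\,da=1+M\log n .$$
Summing over the arms proves the lemma. $\square$

**Proof of Theorem 8.** Always recommending arm 1 is BIC and has regret at most $n$. We may therefore assume $n\ge K^2M$ and use the schedule of Proposition 7.

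Call arm $i$ a *record* if $i=1$ or $\mu_i>\max_{j<i}\mu_j$. Let $j_0$ be the last record that lies in $U_t$. It exists because $1\in U_t$. The difference $\mu^*-\mu_{j_0}$ is the sum of the increments of the later records, none of which lies in $U_t$. Hence $w(t)\le\sum_{i\notin U_t}g_i$, and
$$W_n\le\sum_{i\ge2}g_i\min\{\tau_i,n\}\le CK^2M\log^2n .$$
For this schedule $L\le C(K+\log n)$. The third bound of Proposition 4 and Lemma 13 give
$$R_n\le CK^2M\log^2n+CKM(K+\log n)\log^3n\le CK^2M\log^4n.\qquad\square$$

**Proof of Corollary 9.** If $n\le(KM)^8$, then $\log n\le8\log(KM)$. Otherwise $K^2M\log^4n\le n^{1/4}\log^4n\le C\sqrt n$. $\square$

## C Proof of Theorem 10

Split the arms into a set $Q$ of $q=\lfloor K/2\rfloor$ challengers and a set $A$ of $K-q\ge q$ incumbents. Let $\bar\mu$ be the average of the incumbents' means, and put $\Delta=\mathbb E[\mu^*-\max_{j\in A}\mu_j]$.

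**Lemma 14.** *Suppose that $\lambda\in[0,1]$ and $d,h>0$ satisfy $\lambda-m_i\ge d+h\,\mathbb E(\mu_i-\lambda)_+$ for all $i\in Q$. Then for every $t\le n$,*
$$R_n^{\rm IC}\ge t\Big(\Delta-\frac hd\,e^{t/h}\,\mathbb P(\bar\mu<\lambda)\Big).$$

*Proof.* Take any BIC algorithm. Let $\beta=e^{-1/h}$, so that $\sum_{s\ge1}\beta^s\le h$. The first round $T_i$ in which challenger $i$ is recommended is independent of $\mu_i$. Bounding the gain in each later round by $(\mu_i-\lambda)_+$ gives
$$\begin{aligned}\sum_{s\le t}\beta^s\,\mathbb E[(\mu_i-\lambda)\mathbf 1\{I_s=i\}]&\le\mathbb E[\beta^{T_i}\mathbf 1\{T_i\le t\}]\,\big(m_i-\lambda+h\,\mathbb E(\mu_i-\lambda)_+\big)\\&\le-d\beta^t\,\mathbb P(T_i\le t).\end{aligned}$$
On the other hand, averaging (1) over $j\in A$ and summing over $i\in Q$ gives, in every round $s$,
$$\sum_{i\in Q}\mathbb E[(\mu_i-\lambda)\mathbf 1\{I_s=i\}]\ge\mathbb E[(\bar\mu-\lambda)\mathbf 1\{I_s\in Q\}]\ge-\mathbb P(\bar\mu<\lambda).$$
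Together these show that
$$\sum_{i\in Q}\mathbb P(T_i\le t)\le\frac hd\,e^{t/h}\,\mathbb P(\bar\mu<\lambda).$$
Finally, the regret in round $s$ is at least $\Delta-\mathbb P(I_s\in Q)$. $\square$

**Proof of part (a).** Give each incumbent the mean $\frac12V_j^{1/M}$, where $V_j$ is uniform on $[0,1]$. Let each challenger's mean be uniform on $[0,1]$ with probability $1/(32q)$, and zero otherwise. Both priors have strength at most $M$.

A challenger has prior mean $1/(64q)$, so Lemma 14 applies with $\lambda=1/32$, $d=1/128$ and $h=q/2$. Incumbents never exceed $1/2$, while each challenger exceeds $3/4$ with probability $1/(128q)$. Hence
$$\Delta\ge\tfrac14\big(1-e^{-1/128}\big)\ge1/600 .$$

By the inequality of arithmetic and geometric means, $\bar\mu<1/32$ implies $\prod_{j\in A}V_j^{-1/2}>4^{M|A|}$. Since $\mathbb E V_j^{-1/2}=2$, Markov's inequality gives $\mathbb P(\bar\mu<\lambda)\le2^{-Mq}$.

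Take $t=\min\{n,\lfloor q^2M/4\rfloor\}$. The term subtracted from $\Delta$ in Lemma 14 is at most $64q(\sqrt e/2)^{Mq}$. This is below $1/1200$ once $Mq$ exceeds a universal constant, and then $R_n^{\rm IC}\ge t/1200$.

If $Mq$ is below that constant, then $K^2M$ is bounded. The first recommendation must be an incumbent, so the regret is at least $\Delta$, which suffices. $\square$

**Proof of part (b).** Give the incumbents the prior Beta$(M,M)$ and the challengers the prior Beta$(1,b)$, where $b=4+\log_2q$. The assumption on $M$ ensures $b\le M$.

Let $\lambda=\frac12-\frac1{2b}$. For a challenger, $\lambda-m_i\ge\frac38-\frac15=0.175$ and
$$\mathbb E(\mu_i-\lambda)_+=\frac{(1-\lambda)^{b+1}}{b+1}\le\frac e{32qb}.$$
So Lemma 14 applies with $d=0.08$ and $h=qb$.

A Beta$(\alpha_1,\alpha_2)$ variable is sub-Gaussian with variance proxy $1/(4(\alpha_1+\alpha_2+1))$ (Marchal and Arbel, 2017). Therefore
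$$\mathbb P(\bar\mu<\lambda)\le e^{-Mq/b^2},\qquad\mathbb P\Big(\max_{j\in A}\mu_j>\tfrac12+\tfrac1{4b}\Big)\le Ke^{-M/(4b^2)}\le\tfrac12 .$$
Each challenger exceeds $\frac12+\frac1{2b}$ with probability $2^{-b}(1-1/b)^b\ge1/(64q)$. By independence,
$$\Delta\ge\frac1{4b}\cdot\frac12\cdot\big(1-e^{-1/64}\big)\ge\frac1{520b}.$$

Take $t=\min\{n,\lfloor q^2M/(2b)\rfloor\}$. The term subtracted from $\Delta$ in Lemma 14 is at most $13qb\,e^{-Mq/(2b^2)}$. This is at most $1/(1040b)$ when $M\ge C\log^3(2K)$. Hence $R_n^{\rm IC}\ge t/(1040b)$, and the claim follows from $b\le C\log(2K)$. $\square$
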